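# Using a Product of Quadratics to Prove a Corrected Form of the Hall–Miller Ranking Theorem

Claude

*Autonomous unpublished manuscript*

Ranking by generalized correlation is used to screen variables whose effect on a response may be nonlinear. The main theorem of Hall and Miller (2009) asserts that the ranking separates strong from weak components on the scale $(n^{-1}\log n)^{1/2}$, given polynomial transformations of degree at most $d$, dimension $O(n^\gamma)$, and bounded moments of an order $C>4d(\gamma+1)$. We give a short proof whose only probability bounds are Markov's inequality and the union bound. A counterexample shows that the printed statement needs a further hypothesis, and we assume that standardized polynomials in each component have bounded moments of order $C/d$. This is automatic for conventional correlation with standardized components. The original rate, moment exponent, and range of dimensions are retained. Under the same added hypothesis, we also show that the ranking property is guaranteed exactly when $C\ge 2d(\gamma+1)+2$.

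**Key Words:** Heavy tails; Markov's inequality; Moment conditions; Screening; Variable selection.

## 1. INTRODUCTION

Many screening methods give each explanatory variable a score and retain those that score highest. Given independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, where $X_i$ is a $p$-vector and $Y_i$ is a scalar with unit variance, Hall and Miller (2009) used the population and empirical scores

$$
\psi_j=\sup_{h\in\mathcal H}\frac{\operatorname{cov}\{h(X_{1j}),Y_1\}}{[\operatorname{var}\{h(X_{1j})\}]^{1/2}},\qquad
\hat\psi_j=\sup_{h\in\mathcal H}\frac{\widehat{\operatorname{cov}}\{h(X_{1j}),Y_1\}}{[\widehat{\operatorname{var}}\{h(X_{1j})\}]^{1/2}}. \tag{1.1}
$$

Here $\mathcal H$ consists of the polynomials of degree at most $d$, sample moments have divisor $n$, and functions giving a zero denominator are omitted. Put

$$
\lambda=(n^{-1}\log n)^{1/2},\qquad \mathcal I_1(c_1)=\{j:\psi_j\le c_1\lambda\},\qquad \mathcal I_2(c_2)=\{j:\psi_j\ge c_2\lambda\}. \tag{1.2}
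$$

We say that the ranking *separates* these sets if every index in $\mathcal I_2(c_2)$ has a larger empirical score than every index in $\mathcal I_1(c_1)$. Theorem 2 of Hall and Miller asserts that separation has probability tending to 1, for small $c_1$ and large $c_2$, if $p=O(n^\gamma)$ and the data have bounded moments of an order $C>4d(\gamma+1)$. The distribution may change with $n$.

Their proof appeals to the moderate-deviation theory of Rubin and Sethuraman (1965) and Amosova (1972), and leaves the passage from sums to the suprema at (1.1) to the reader. We replace that theory by a one-line calculation of the mean of a product, and handle the suprema with one scalar inequality.

The passage to the suprema needs a hypothesis that is missing from the printed theorem, which is false as it stands. We therefore assume that standardized polynomials in $X_{1j}$ have bounded moments of order $C/d$. This is our only added assumption. With it we obtain the whole of Hall and Miller's conclusion, as well as the probability bound claimed in their appendix. A separate argument, not needed for their theorem, lowers the moment requirement to $C\ge2d(\gamma+1)+2$ and shows that it can be lowered no further.

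Section 2 gives two examples that bear on the statement of the theorem. Section 3 describes the method, and Section 4 states the results. The proofs are in the appendices.

There is a substantial literature on marginal screening, following Fan and Lv (2008). The closest analyses of nonlinear scores, by Fan, Feng, and Song (2011) and Huang and Zhu (2016), use bounded spline bases and inverses of sample Gram matrices. Heavy tails are treated by Delaigle and Hall (2012) and Yousuf (2018), and exact moment conditions for the largest entry of a sample correlation matrix by Shao and Zhou (2014). The bound on sample means that we derive for Theorem 1 is not new. It follows from the inequalities of Fuk and Nagaev (1971), and Cai, Liu, and Luo (2011) used such a bound for covariances under moments of order exceeding $4(\gamma+1)$. Our product is adapted from Catoni (2012, Proposition 2.1), who used it to analyze robust estimators of a mean.

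## 2. MOTIVATING EXAMPLES

**Example 1** (Meaning of the index sets)**:** Hall and Miller define their index sets through "$|\operatorname{cov}(X_i,Y_i)|$," in which $j$ does not appear. At (1.2) we have read this as $\psi_j$, the quantity used in their proof. If $d=1$ and $\operatorname{var}(X_{ij})=1$, then $\psi_j=|\operatorname{cov}(X_{ij},Y_i)|$. For $d\ge2$, ordinary covariance cannot be intended. Indeed, if $X_{i1}$ is standard normal and $Y_i=(X_{i1}^2-1)/\sqrt2$, then the first component is uncorrelated with the response and yet has the largest possible empirical score.

**Example 2** (A nearly degenerate component)**:** Take $d=2$ and $n\ge2$. Let $Y_i$, $R_i$, $S_i$, and $B_i$ be independent. The first three are symmetric random signs, and $B_i$ equals 0 with probability $n^{-2}$ and 1 otherwise. Define

$$
X_{i1}=\begin{cases}R_i&\text{if }Y_i=1,\\ R_iB_i(1-n^{-2})^{-1/2}&\text{if }Y_i=-1,\end{cases}
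\qquad X_{i2}=\frac{Y_i+S_i}{\sqrt2},
$$

and let any further components be copies of $X_{i2}$. All components have unit variance and are bounded by 2.

Since $E(X_{i1}\mid Y_i)=0$ and $E(X_{i1}^2\mid Y_i)=1$, we have $\psi_1=0$. Since $E(Y_i\mid X_{i2})=X_{i2}/\sqrt2$, we have $\psi_2=1/\sqrt2$. Both suprema are attained at $h(x)=x$. Thus all of Hall and Miller's assumptions hold when $p=O(n^\gamma)$. Under either reading in Example 1, $1\in\mathcal I_1(c_1)$ and $2\in\mathcal I_2(c_2)$ for large $n$.

However, with probability at least $1-n^{-1}$ no $B_i$ vanishes. Then $Y_i$ is an exact affine function of $X_{i1}^2$ throughout the sample, and $\hat\psi_1$ equals the sample standard deviation of the responses. Hence $\hat\psi_1\to1$ in probability. On the other hand, $\hat\psi_2^2$ is the between-group variance of the responses when they are grouped by the three values of $X_{i2}$, and it converges in probability to $1/2$. The two components are therefore ranked in the wrong order with probability tending to 1.

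The cause is that $X_{i1}^2$, although bounded, has very large higher moments once it is standardized. Condition (4.1)(f) below excludes this.

## 3. METHODOLOGY

### 3.1 STANDARDIZED TRANSFORMATIONS

Write $Y=Y_1$. If $W$ is a function of $(X_1,Y_1)$, let $W_i$ be the same function of $(X_i,Y_i)$, and put $\overline W=n^{-1}\sum_iW_i$. Define

$$
\mathcal U_j=\{U=h(X_{1j}):\ h\in\mathcal H,\ EU=0,\ EU^2=1\}.
$$

The ratios at (1.1) are unchanged if $h$ is shifted or multiplied by a positive number. The polynomials for which $h(X_{1j})$ has zero variance form a finite-dimensional space, so with probability 1 they are all constant on the sample. Hence, almost surely,

$$
\psi_j=\sup_{U\in\mathcal U_j}c(U),\qquad \hat\psi_j=\sup_{U\in\mathcal U_j}\frac{\hat c(U)}{\hat s(U)}, \tag{3.1}
$$

where $c(U)=E(UY)$, $\hat c(U)=\overline{UY}-\overline U\,\overline Y$, and $\hat s(U)^2=\overline{U^2}-(\overline U)^2$. Both suprema are over the same set, so it is enough to compare their terms. We need not locate a maximizer or invert a sample covariance matrix.

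### 3.2 A PRODUCT OF QUADRATICS

If a centered variable $Z$ has only finitely many moments, then $\exp(\lambda\sum_iZ_i)$ may have infinite mean. The usual remedy is to truncate $Z$, bound the resulting bias, and apply Bernstein's inequality. We use instead the fact that

$$
1+u+u^2>0\ \text{ for all }u,\qquad e^u\le1+u+u^2\ \text{ for }u\le1. \tag{3.2}
$$

The second inequality follows from the exponential series when $|u|\le1$, and from $u+u^2>0$ when $u<-1$. Thus $\prod_i(1+\lambda Z_i+\lambda^2Z_i^2)$ is positive, and dominates the exponential unless some $Z_i$ exceeds $1/\lambda$. Its mean depends on $Z$ only through the variance. The data are never altered, so there is no bias to control.

## 4. THEORETICAL PROPERTIES

Both $p$ and the distribution of $(X_1,Y_1)$ may depend on $n$, and the components of $X_1$ may be arbitrarily dependent. For fixed $\gamma>0$, $C>0$, and an integer $d\ge1$, our assumptions are:

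$$
\begin{aligned}
&\text{(a) the }n\text{ data pairs are independent and have a common distribution;}\\
&\text{(b) }\mathcal H\text{ consists of the polynomials of degree at most }d;\\
&\text{(c) }\operatorname{var}(Y)=1\text{, and no }X_{1j}\text{ is almost surely constant;}\\
&\text{(d) }p=O(n^\gamma);\\
&\text{(e) }E|X_{1j}|^C\text{ and }E|Y|^C\text{ are bounded uniformly in }n\text{ and }j;\\
&\text{(f) }E|U|^{C/d}\text{ is bounded uniformly in }n,\ j,\text{ and }U\in\mathcal U_j.
\end{aligned}\tag{4.1}
$$

With $C>4d(\gamma+1)$, parts (a)–(e) are Hall and Miller's conditions (5.1). They express (c) by scaling the maximizing polynomial to have unit variance.

Part (f) is the added hypothesis, and Example 2 shows that it cannot simply be dropped. Such comparisons of moments are familiar in random-design regression (e.g., Oliveira 2016). It follows from (e) if the nonzero eigenvalues of the covariance matrices of $(X_{1j},\dots,X_{1j}^d)$ are bounded below by some $\kappa>0$. In that case each $U\in\mathcal U_j$ can be written as $\sum_ka_k(X_{1j}^k-EX_{1j}^k)$ with $\sum_ka_k^2\le1/\kappa$, and Minkowski's inequality applies. In particular, (f) is automatic if $d=1$ and the components have unit variance. It is also automatic, for any $d$, if the marginal distributions come from a fixed finite list. Discrete components are allowed.

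**Theorem 1.** *Assume (4.1) with $C>4d(\gamma+1)$, and put $q=C/(2d)$. There is a constant $c_0$ such that*

$$
P\Big(\max_{j\le p}|\hat\psi_j-\psi_j|>c_0\lambda\Big)=O(np\lambda^q)\to0. \tag{4.2}
$$

*Consequently, if $c_1>0$ and $c_2>c_1+2c_0$, the ranking separates $\mathcal I_1(c_1)$ and $\mathcal I_2(c_2)$ with probability tending to 1.*

This is Hall and Miller's conclusion, except that $c_1$ need not be small. Their appendix gives the error probability as $O\{pn^{-b}(\log n)^{-1/2}\}$ when $C>4d(b+1)$. That bound follows from (4.2), because then $q/2-1>b$.

The proof of Theorem 1 estimates the denominators at (3.1) to within $O(\lambda)$, although ranking requires only that they be consistent. Exploiting this gives the exact moment threshold.

**Theorem 2.** *Fix $d\ge1$ and $\gamma>0$.*

*(i) If (4.1) holds with $C\ge2d(\gamma+1)+2$, there is a constant $c_0$ such that, with probability tending to 1, $|\hat\psi_j-\psi_j|\le c_0\lambda+\frac12\psi_j$ for all $j$. On this event the ranking separates $\mathcal I_1(c_1)$ and $\mathcal I_2(c_2)$ whenever $c_2>3c_1+4c_0$.*

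*(ii) If $C<2d(\gamma+1)+2$, there is a sequence of distributions satisfying (4.1) for which, whatever the constants $0<c_1<c_2$, the probability of separation does not tend to 1.*

For conventional correlation with standardized components and $p=O(n)$, for example, Theorem 1 asks for more than eight moments. Theorem 2 shows that six suffice and that fewer do not.

## APPENDIX A: PROOF OF THEOREM 1

Centering $Y$ affects neither the scores nor the assumptions, so take $EY=0$. For each $j$, let $\phi_{j1},\dots,\phi_{jm}\in\mathcal U_j$ be an orthonormal basis of the span of $\mathcal U_j$, where $m=m(j)\le d$. Let $\mathcal Z$ consist of the $O(p)$ variables $\pm(W-EW)$, where $W$ is one of

$$
Y,\qquad \phi_{jk},\qquad \phi_{jk}Y,\qquad \phi_{jk}\phi_{jl}. \tag{A.1}
$$

By (e), (f), and the Cauchy–Schwarz inequality, $E|Z|^q$ is uniformly bounded for $Z\in\mathcal Z$. Since $q>2$, we also have $EZ^2\le\sigma^2$ for a constant $\sigma^2$.

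By independence, the positive variable $\Pi(Z)=\prod_i(1+\lambda Z_i+\lambda^2Z_i^2)$ satisfies

$$
E\,\Pi(Z)=(1+\lambda^2EZ^2)^n\le n^{\sigma^2}. \tag{A.2}
$$

Put $A=\sigma^2+q$. Markov's inequality gives $P\{\Pi(Z)>n^A\}\le n^{-q}\le\lambda^q$ and $P(\lambda Z_i>1)=O(\lambda^q)$. Outside an event of probability $O(np\lambda^q)$, none of these events occurs for any $Z$ or $i$. Then (3.2) yields

$$
\exp(n\lambda\overline Z)\le\Pi(Z)\le n^A=\exp(An\lambda^2).
$$

As $\mathcal Z$ contains both signs, each variable at (A.1) has sample mean within $\varepsilon=A\lambda$ of its expectation.

Any $U\in\mathcal U_j$ equals $\sum_ka_k\phi_{jk}$ with $\sum_ka_k^2=1$, so that $\sum_k|a_k|\le\sqrt d$. Expanding gives

$$
|\hat c(U)-c(U)|\le\sqrt d\,(\varepsilon+\varepsilon^2),\qquad |\hat s(U)^2-1|\le d(\varepsilon+\varepsilon^2).
$$

For large $n$ both bounds are at most $2d\varepsilon$, and $\hat s(U)\ge\frac12$. Since $|c(U)|\le\psi_j\le1$ and $|\hat s-1|\le|\hat s^2-1|$,

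$$
\left|\frac{\hat c(U)}{\hat s(U)}-c(U)\right|\le2|\hat c(U)-c(U)|+2\psi_j|\hat s(U)^2-1|\le8d\varepsilon. \tag{A.3}
$$

Taking suprema in (3.1) proves (4.2) with $c_0=8dA$. The probability tends to zero because $q/2>\gamma+1$. Finally, outside the exceptional event, the empirical scores are at most $(c_1+c_0)\lambda$ on $\mathcal I_1(c_1)$ and at least $(c_2-c_0)\lambda$ on $\mathcal I_2(c_2)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Conditions (e) and (f) persist when $C$ is decreased. We may therefore take $C=2d(\gamma+1)+2$ in part (i), and $C>2d(\gamma+1)$ in part (ii).

*Part (i).* Keep the notation of Appendix A. By Markov's inequality and the union bound, the largest sample value of any $|\phi_{jk}|$ is $O_P(n^{d(\gamma+1)/C})=O_P(n^{1/2-1/C})$, and $\max_i|Y_i|=O_P(n^{1/C})$.

Consider first those $Z$ that arise from $Y$, $\phi_{jk}$, or $\phi_{jk}Y$. By Hölder's inequality they have bounded moments of order $\nu=C/(d+1)>2$. Thus (A.2) holds for a suitable $\sigma^2$. Put $A=\sigma^2+\gamma+1$, and fix an integer $L>\gamma/(\nu/2-1)$. With probability tending to 1, the following hold for all these $Z$:

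- $\Pi(Z)\le n^A$, by Markov's inequality.
- $\lambda Z_i\le\log n$ for all $i$, since $\max_{Z,i}|Z_i|=O_P(n^{1/2})$.
- Fewer than $L$ indices $i$ have $\lambda Z_i>1$, since the probability that this fails for some $Z$ is $O\{p(n\lambda^\nu)^L\}\to0$.

Counting large summands in this way is a classical device (see Erdős 1949). The factors of $\Pi(Z)$ with $\lambda Z_i>1$ exceed 1, so applying (3.2) to the others gives

$$
n\lambda\overline Z\le\log\Pi(Z)+L\log n\le(A+L)\log n.
$$

That is, $\overline Z\le(A+L)\lambda$.

The remaining $Z$ arise from $\phi_{jk}\phi_{jl}$. They satisfy $E|Z|^r\le K$ for a constant $K$, where $r=\min\{2,C/(2d)\}>1$, and $\max_{Z,i}|Z_i|=O_P(n^{1-2/C})$. Put $t=n^{-1+1/C}$, so that all $tZ_i\le1$ with probability tending to 1. The inequalities (3.2) remain true, by the same proof, with $|u|^r$ in place of $u^2$; compare Chen et al. (2021). The product $\prod_i(1+tZ_i+|tZ_i|^r)$ has mean at most $\exp(Knt^r)$. Hence, with probability tending to 1, all these products are at most $n^{\gamma+1}\exp(Knt^r)$, and so for all these $Z$,

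$$
\overline Z\le Kt^{r-1}+(\gamma+1)(nt)^{-1}\log n\to0.
$$

On the intersection of these events, expanding $U$ as before gives $\hat c(U)-c(U)=O(\lambda)$ and $\hat s(U)^2-1=o(1)$, with nonrandom bounds that are uniform in $j$ and $U$. The first inequality in (A.3) now gives the stated bound on $|\hat\psi_j-\psi_j|$. Separation follows when $\frac12c_2-c_0>\frac32c_1+c_0$.

*Part (ii).* Let $n$ be large, and put $p=\lfloor n^\gamma\rfloor+1$, $M=n^{(\gamma+1)/C}$, and $\rho=\lambda\log n$. Note that $M^{2d}=o(n)$, and that $M^dn^{1/C}=n^\theta$ with $\theta>\frac12$. Take the following variables to be mutually independent:

- $R_i$ and $S_i$ are random signs with means 0 and $\rho$, respectively.
- $T_i$ equals $n^{1/C}$ with probability $n^{-1}$, and equals 1 otherwise.
- For $j<p$, $X_{ij}$ equals $M$ with probability $n^{-\gamma-1}$, and is otherwise uniform on $[-1,1]$.

Set $X_{ip}=R_iS_i$ and $Y_i=R_iT_i/\tau$, where $\tau^2=ET_1^2\to1$. All absolute moments of order $C$ are at most 2. For $j<p$, the covariance matrix of $(X_{1j},\dots,X_{1j}^d)$ dominates half the corresponding matrix for the uniform distribution. Also, $\mathcal U_p=\{\pm X_{1p}\}$. Thus (4.1) holds.

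We have $\psi_j=0$ for $j<p$, and $\psi_p=\rho\,ET_1/\tau\sim\rho$. So for large $n$, $p\in\mathcal I_2(c_2)$ and all other indices lie in $\mathcal I_1(c_1)$. Chebyshev's inequality gives $\hat\psi_p=O_P(\rho)$.

With probability tending to $(1-e^{-1})^2$, there is a first index $I$ with $T_I=n^{1/C}$, and a first index $J<p$ with $X_{IJ}=M$. Given $I$ and $J$, the probability that $X_{iJ}=M$ for some other $i$ is at most $n^{-\gamma}$. When there is no such $i$, the numbers $w_i=X_{iJ}^d-n^{-1}\sum_kX_{kJ}^d$ satisfy $w_I\sim M^d$ and $n^{-1}\sum_iw_i^2\le1+o(1)$. Taking $h(x)=\pm x^d$ in (1.1) gives

$$
\hat\psi_J\ge\{1-o(1)\}\,n^{-1}\Big|\sum_iw_iT_iR_i\Big|.
$$

Condition on all the $T_i$ and all the $X_{ij}$ with $j<p$. The $I$th term and the sum of the others are then independent and symmetric. With conditional probability at least $\frac12$ their product is nonnegative, and in that case $\hat\psi_J\ge\{1-o(1)\}n^{\theta-1}$. Since $n^{\theta-1}/\rho\to\infty$, separation fails with probability at least $\frac12(1-e^{-1})^2-o(1)$. ∎
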